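# Necessary and sufficient graphical conditions for optimal conditional instrumental sets in linear causal models with hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The choice of instruments and conditioning variables for two-stage least squares is studied in linear causal models with hidden confounding. A choice is optimal if it minimizes the asymptotic variance in every model compatible with the graph. Earlier work constructed, under graphical restrictions, a choice that cannot be uniformly improved, but did not characterize when an optimal one exists. Here this question is settled by extending the decoupling of cause and effect that Runge (2021) used for adjustment sets. We construct in polynomial time a choice that is valid whenever any choice is, can never be uniformly improved, and is optimal whenever any choice is. Two graphical conditions are shown to be necessary and sufficient for its optimality, and all optimal choices are described. Deciding whether one exists is coNP-complete. Whenever the earlier construction is valid, however, the criterion needs at most one separation test per covariate, and if it fails, every choice can be arbitrarily inefficient.

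## 1 Introduction

When hidden confounding rules out covariate adjustment, a causal effect can often still be estimated with instruments $Z$ and conditioning variables $W$ (Brito and Pearl, 2002). A graph typically admits many valid pairs $(Z,W)$, and their variances can differ greatly.

In **previous work**, Kuroki and Cai (2004) and Vansteelandt and Didelez (2018) compared pairs that differ in one component. Henckel, Buttenschoen and Maathuis (2024), abbreviated HBM24, characterized validity and gave a sufficient criterion for comparing two pairs. They also constructed a pair $(Z^o,W^o)$, for which Wienöbst et al. (2025) give a fast algorithm. This pair is valid if $Z^o\neq\emptyset$, and it cannot be uniformly improved if $Z^o$ contains a parent or spouse of the treatment (HBM24, Thm. 4.15). Two problems remain. The set $Z^o$ can be empty although valid pairs exist. Moreover, a pair that cannot be uniformly improved need not be optimal, and no necessary and sufficient condition for the existence of an optimal pair is known.

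For adjustment sets the corresponding question was answered by Runge (2021), following the case without hidden variables (Henckel et al., 2022). His key idea is that a set which is best in all distributions must be best separately on the side of the effect and on the side of the cause. Both requirements can then be read off from collider paths. Kim et al. (2026) extended his conditions to nonparametric adjustment, described all optimal sets, and proved that deciding existence is coNP-complete. These results assume that a valid adjustment set exists and do not concern instruments.

The **main contribution** of this paper is a solution of both problems for conditional instrumental sets. Theorem 1 gives a construction without the restrictions on $Z^o$, Theorem 2 gives the necessary and sufficient criterion, and Theorem 3 determines its complexity. Proofs and an algorithm are in the appendices.

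### 1.1 Preliminaries and problem setting

We work in the setting of HBM24, where descendants of the treatment $X$ other than the outcome $Y$ have been removed by latent projection.

**Assumptions 1 (General setting).** $\mathcal G$ is an acyclic directed mixed graph on $V\cup\{X,Y\}$ with $X\to Y$ and $de(X)=\{X,Y\}$. In a *model*, each variable $v$ is a linear function of its parents plus a centered error $\varepsilon_v$. Sets of errors not joined by a bidirected edge are independent, and the error covariance $\Omega$ is positive definite. The coefficients and $\Omega$ are otherwise arbitrary.

The nodes of $V$ are the *covariates*, and the target $\tau$ is the coefficient of $X\to Y$. Let $\tilde{\mathcal G}$ be $\mathcal G$ without this edge. Replacing $Y$ by $\tilde Y=Y-\tau X$ gives a model on $\tilde{\mathcal G}$. **All kinships and m-separations ($\perp$) below refer to $\tilde{\mathcal G}$**, where $X$ and $Y$ have no children. We write $pa$, $sp$, $an$, $de$ for parents, spouses, ancestors and descendants, the last two including the node itself. Unions are often written by juxtaposition.

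Let $\sigma^2_{X|S}$ be the residual variance in the linear regression of $X$ on $S$. We use two results of HBM24 (Thms. 3.2 and 4.1). Disjoint sets $Z,W\subseteq V$ form a *valid pair* for two-stage least squares if and only if
$$Z\perp Y\mid W\qquad\text{and}\qquad Z\not\perp X\mid W .$$
For a valid pair, the asymptotic variance is
$$\frac{\sigma^2_{\tilde Y|W}}{s(Z,W)},\qquad s(Z,W)=\sigma^2_{X|W}-\sigma^2_{X|ZW},\tag{1}$$
whenever the *strength* $s(Z,W)$ is positive. Otherwise we set it to infinity. The **problem** is to decide from the graph whether one valid pair minimizes (1) in all models, and to find it.

## 2 Optimal conditional instrumental sets

### 2.1 Information-theoretic characterization

**Definition 1 (Instrument information).** The instrument information of a pair is
$$J_{Z,W}=\tfrac12\ln s(Z,W)-\tfrac12\ln\sigma^2_{\tilde Y|W}\in[-\infty,\infty).$$

The variance (1) equals $e^{-2J}$. For Gaussian errors, up to a term not depending on the pair,
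$$J_{Z,W}=I_{W;\tilde Y}-I_{X;W}+\tfrac12\ln\big(1-e^{-2I_{X;Z|W}}\big),$$
where $I$ denotes mutual information. The first two terms are the counterpart of Runge's adjustment information, and the third accounts for the instruments. Our results use only second moments.

**Definition 2 (Optimality).** A pair *dominates* another if its $J$ is at least as large in every model. A valid pair is *optimal* if it dominates all valid pairs. It is *admissible* if it dominates every valid pair that dominates it.

HBM24 call these properties asymptotic optimality and graphical optimality, respectively. By continuity, neither changes if only faithful models are considered.

The search can be restricted to pairs that come from ancestral sets. Ancestral conditioning sets were used for the identification problem by van der Zander et al. (2015).

**Definition 3 (Bases).** Let $A_0=an(Y)\setminus\{Y\}$. A *base* is a set $A\subseteq V$ with $A_0\subseteq A=an(A)$. Let $D(A)$ be the set of nodes of $A$ joined to $Y$ by a bidirected path inside $AY$, and put
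$$W(A)=D(A)\cup pa\big(D(A)Y\big),\qquad Z(A)=A\setminus W(A).$$

Thus $W(A)$ is the Markov blanket of $Y$ in $A$ (Richardson, 2003). We identify $A$ with the pair $(Z(A),W(A))$, and write $s(A)$ and $J_A$.

**Lemma 1 (Reduction to bases).** *Every base satisfies $Z(A)\perp Y\mid W(A)$. For every valid pair $(Z,W)$, the base $A=A_0\cup an(ZW)$ is valid and dominates it. More precisely, $s(A)\ge s(Z,W)$ and $\sigma^2_{\tilde Y|W(A)}=\sigma^2_{\tilde Y|A}\le\sigma^2_{\tilde Y|W}$ in every model.*

The next lemma separates the two sides of the problem.

**Lemma 2 (Necessary and sufficient comparison criterion).** *A base $B$ dominates a valid base $A$ if and only if*

*(i) $D(A)\subseteq B$, and*

*(ii) $s(B)\ge s(A)$ in every model.*

*If (i) fails, then $J_A-J_B$ is unbounded above.*

Runge obtains his comparison criterion by weakening the links at $Y$ or at $X$. The first operation gives (ii). The second does not help here, because a common rescaling of the links at $X$ leaves ratios of strengths unchanged. Instead we make the errors on a collider path at $Y$ almost linearly dependent while keeping $s(A)$ fixed.

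### 2.2 Definition of the O-set

All examples contain the edges $X\to Y$ and $X\leftrightarrow Y$ in $\mathcal G$.

**Example A.** Let $X\leftarrow z\to n\leftrightarrow Y$ and $d\leftrightarrow Y$. Conditioning on the whole Markov blanket $\{z,n,d\}$ of $Y$, as HBM24 do, leaves no instrument. Yet $(z,\emptyset)$ is valid, and $(z,d)$ improves on it.

We therefore extend the collider paths at $Y$ only while a suitable instrument survives. Put
$$W_0=W(A_0),\qquad A_v=A_0\cup an(v),\qquad U=an(X)\setminus A_0 .$$
Note that $X\in U$.

**Definition 4 (Free nodes and seeds).** A covariate $v$ is *free* if $v\notin W(A_v)$, and *bound* otherwise. We also call $X$ bound. A free covariate $r$ is a *seed* if there is a path
$$r\;{\ast}\!\!\to c_1\leftrightarrow\cdots\leftrightarrow c_k,\qquad k\ge1,$$
where $c_1,\dots,c_{k-1}\in W_0$ and $c_k$ is a bound node of $U$. The first edge may be directed or bidirected.

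For a base $A$, define its N-nodes and its *saturation* by
$$N(A)=\big(sp(D(A)Y)\cap V\big)\setminus D(A),\qquad \bar A=V\setminus de(N(A)).$$

**Definition 5 (O-set).** Choose a seed $r$ and start from $A=A_r$. While some $n\in N(A)$ satisfies $r\notin W(A\cup an(n))$, replace $A$ by $A\cup an(n)$. The O-set is the saturation $O=\bar A$ of the final base.

The loop runs at most $|V|$ times, so the construction takes polynomial time. The following holds for every choice of seed and every order of the steps.

**Theorem 1 (Validity and admissibility of the O-set).** *Under Assumptions 1, a valid pair exists if and only if a seed exists. In that case $O$ is valid and admissible. In particular, if any pair is optimal, then $O$ is optimal.*

### 2.3 Graphical optimality

The following examples show what can prevent optimality. Their verdicts follow from Theorem 2.

**Example B.** Let $z\to X$, $w\to d\leftrightarrow Y$ and $d\leftrightarrow X$. The pair $(z,wd)$ is optimal, although both conditioning variables help to predict $X$.

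**Example C.** Let $z_1\to X\leftarrow z_2\to d\leftrightarrow Y$. The pair $(z_1z_2,\emptyset)$ has the larger strength, and $(z_1,z_2d)$ has the smaller residual variance. Conditioning on $d$ costs the instrument $z_2$, and no pair is optimal.

**Example D.** Let $X\leftarrow z_1\leftrightarrow z_2\leftrightarrow d\leftrightarrow Y$. Conditioning on $d$ again costs the instrument $z_2$. But now $z_2$ adds nothing to $z_1$, and $(z_1,d)$ is optimal.

**Example E.** Replace $X\leftarrow z_1$ in Example D by $X\leftrightarrow z_1$. Then $z_2$ is independent of $X$, but it increases the strength when used together with $z_1$. No pair is optimal.

**Example F.** Add $d\to z_1$ to Example D. If $d$ almost determines $z_1$, then $(z_1,d)$ is weak while $(z_2,\emptyset)$ can remain strong. No pair is optimal.

The main result covers all graphs.

**Theorem 2 (Necessary and sufficient graphical conditions for optimality).** *Under Assumptions 1, let $O$ be a valid base and put $K=\{Y\}\cup(U\setminus Z(O))$. Then $O$ is optimal if and only if both of the following hold.*

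*(I) There is no valid base $A$ with a path $v_0\leftrightarrow v_1\leftrightarrow\cdots\leftrightarrow v_k$, $k\ge0$, such that $v_0\in K$, all later nodes lie in $A$, and $v_k\in A\setminus O$.*

*(II) Every free $w\in W(O)$ satisfies $w\perp X\mid W(A_w)$.*

*Consequently, an optimal pair exists if and only if a seed exists and the O-set satisfies (I) and (II).*

Condition (I) says that no competitor can follow a collider path from $K$ out of $O$. Condition (II) says that no conditioning variable $w$ is itself a valid instrument given $W(A_w)$.

In Examples A and B every valid base lies in $O$. The only free conditioning variable is $w$ in B, and $w\perp X$. In D we have $O=\{z_1,d\}$ with $d$ bound, and the only candidate path is $Y\leftrightarrow d\leftrightarrow z_2$. No valid base contains both $d$ and $z_2$. With seed $z_1$, Condition (II) fails in C at $z_2$. Condition (I) fails in E on $X\leftrightarrow z_1\leftrightarrow z_2$, and in F on $d\leftrightarrow z_2$.

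Redundant instruments can be dropped. For a base $A$ let
$$Z_{\min}(A)=\{z\in Z(A):z\not\perp X\mid A\setminus\{z\}\}.$$
In this notation the pair of HBM24 is $(Z^o,W^o)=(Z_{\min}(V),W(V))$.

**Corollary 1 (The case $Z^o\ne\emptyset$).** *If $Z^o\neq\emptyset$, then $(Z^o,W^o)$ is admissible. An optimal pair exists if and only if $w\perp X\mid W(A_w)$ for every free $w\in W^o$, and then $(Z^o,W^o)$ is optimal. Otherwise, for every valid pair and every $M$, there is a model in which another valid pair has a variance smaller by a factor of at least $M$.*

**Corollary 2 (All optimal pairs and minimum cardinality).** *Suppose the O-set is optimal. Disjoint sets $Z,W$ form an optimal pair if and only if*
$$W(O)\subseteq W,\quad ZW\subseteq O,\quad X\perp W\setminus W(O)\mid W(O),\quad X\perp O\setminus ZW\mid ZW .$$
*The pair $(Z_{\min}(O),W(O))$ is optimal, and every optimal pair uses all of its variables.*

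## 3 Computational complexity

Condition (II) needs at most $|V|$ separation tests, whereas Condition (I) ranges over bases. Unless P = NP, no criterion that can be checked in polynomial time can replace it.

**Theorem 3 (Complexity).** *Under Assumptions 1, deciding whether an optimal pair exists is coNP-complete. It can be done in time $2^{|D(V)|}$ times a polynomial in $|V|$.*

Theorem 3 and Corollary 2 are the counterparts for instruments of results of Kim et al. (2026) for adjustment. The hardness concerns only the verification of optimality. By Theorem 1, an optimal pair is found in polynomial time whenever there is one.

## 4 Discussion and Conclusions

The **theoretical contributions** are a complete graphical criterion for the existence of an optimal conditional instrumental set, its construction, and the complexity of the decision problem. The **practical consequence** is that the O-set can be used without first checking the criterion, since no valid pair improves on it uniformly.

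The results are **limited** to linear models with one treatment and a known graph. They compare estimators with asymptotic variance (1), and say nothing about finite-sample bias from weak or numerous instruments. **Further research** could address several treatments, where validity involves a rank condition, and equivalence classes of graphs.

## A Problem setting and preliminaries

### A.1 Graph terminology

A path is open given $S$ if no non-collider on it lies in $S$ and every collider lies in $an(S)$. Two sets are m-separated given $S$ if no open path joins them. The *districts* of a node set are the connected components of the bidirected graph induced on it. We use two standard results.

**(M1)** (Spirtes et al., 1998; Koster, 1999.) The partial covariance of $a$ and $b$ given $S$ vanishes in all models if and only if $a\perp b\mid S$. Partial covariances are rational in the parameters. Hence the *faithful* models, in which no others vanish, are dense.

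**(M2)** (Richardson, 2003.) $B\perp C\mid S$ if and only if $S$ separates $B$ from $C$ in the *augmented graph* on $an(BCS)$. This undirected graph joins two nodes if they are connected inside $an(BCS)$ by a path whose inner nodes are all colliders.

A model on a graph with fewer edges is also a model on $\tilde{\mathcal G}$. All models constructed below can be taken Gaussian.

### A.2 Projections and properties of bases

Covariance is used as inner product. Write $\langle S\rangle$ for a linear span, $\Pi_S$ for the orthogonal projection onto it, and $\oplus$ for orthogonal sums. If $S=an(S)$, then $\langle S\rangle=\langle\varepsilon_S\rangle$. Let $H(Z,W)$ be the orthogonal complement of $\langle W\rangle$ in $\langle ZW\rangle$. It has dimension $|Z|$, and
$$s(Z,W)=\|\Pi_{H(Z,W)}X\|^2=\max_{h\in H(Z,W)}\big(2\,\mathrm{cov}(h,X)-\mathrm{var}\,h\big).\tag{2}$$
We write $H(A)$ for a base and $H_0=H(A_0)$. The following hold for bases $A$ and $B$.

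**(P1)** If $D(A)\subseteq B$, in particular if $A\subseteq B$, then $D(A)\subseteq D(B)$ and $W(A)\subseteq W(B)$.

**(P2)** A node of $A_0$ is bound exactly if it lies in $W_0$. A covariate $v\notin A_0$ has no child in $A_vY$, so it is bound exactly if $v\in D(A_v)$. Hence every bound node of $A\setminus A_0$ lies in $D(A)$, and all nodes of $A$ outside $W_0\cup D(A)$ are free.

**(P3)** $N(A)$ is disjoint from $A$ and depends only on $D(A)$. Hence $\bar A$ is a base with $D(\bar A)=D(A)$, and it contains every base $B$ with $D(B)=D(A)$. It dominates each such $B$, since it has the same conditioning set and contains its instruments.

**(P4)** For $d\in D(A)$, both $d$ and its parents lie in $W(A)$, so $\varepsilon_d\in\langle W(A)\rangle$. The errors of $D(A)$ are orthogonal to those of $A\setminus D(A)$. Hence $H(A)\subseteq\langle\varepsilon_{A\setminus D(A)}\rangle$.

## B Further theoretical results and proofs

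### B.1 Two families of models

**Lemma B.1 (Almost perfect dependence).** *If $a\not\perp b\mid S$, there are models in which the squared partial correlation of $a$ and $b$ given $S$ is arbitrarily close to one.*

*Proof.* By (M1), choose a faithful model with strictly diagonally dominant $\Omega$. Then $\Omega=\Gamma\Gamma^\top$, where each column of $\Gamma$ is supported on one node or on the ends of one bidirected edge. The variables have covariance $MM^\top$ with $M=(I-\Lambda)^{-1}\Gamma$, where $\Lambda$ is the coefficient matrix.

The minor of $MM^\top$ with rows $aS$ and columns $bS$ is nonzero. By the Cauchy–Binet formula there is a set $E$ of $|S|+1$ columns such that $M_{aS,E}$ and $M_{bS,E}$ are both invertible. Multiplying all other columns of $\Gamma$ by $\delta>0$ gives a model. In the limit $\delta\to0$ the variables span a space of dimension $|S|+1$, of which both $aS$ and $bS$ are linear bases. The residuals of $a$ and $b$ on $S$ are then nonzero and collinear. The claim follows by continuity. $\square$

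**Lemma B.2 (Almost dependent errors on a path).** *Let $v_0\leftrightarrow\cdots\leftrightarrow v_k$ be a path with $k\ge1$, and let $\delta>0$. Let the errors on the path be uncorrelated with all other errors, with*
$$\mathrm{var}\Big(\sum_{i=0}^kx_i\varepsilon_{v_i}\Big)=\sum_{i=1}^k(x_i-x_{i-1})^2+\delta\sum_{i=0}^kx_i^2 .$$
*Let $B$ be a base with $v_0\notin B$. The residual variance of $\varepsilon_{v_0}$ given $B$ is at most $(k+1)\delta$ if $v_1,\dots,v_k\in B$. It is at least $1/k$ if $v_k\notin B$.*

*Proof.* The covariance is positive definite and uses only the edges of the path. Since $\langle B\rangle=\langle\varepsilon_B\rangle$, the residual variance is the minimum of the displayed form subject to $x_0=1$ and $x_i=0$ for all $i\ge1$ with $v_i\notin B$. For the first claim take all $x_i=1$. For the second, the increments sum to $-1$, so their squares sum to at least $1/k$. $\square$

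### B.2 Proof of Lemma 1

Since $Y$ has no children, its neighbors in the augmented graph on $AY$ are exactly $W(A)$. By (M2), $Z(A)\perp Y\mid W(A)$, and so $\sigma^2_{\tilde Y|W(A)}=\sigma^2_{\tilde Y|A}$. By (M1), a base is therefore valid exactly if its strength is positive in some model.

Let $(Z,W)$ be valid and $A=A_0\cup an(ZW)$. Then $W$ separates $Z$ from $Y$ in the augmented graph on $AY$. Each $w\in W(A)\setminus W$ is adjacent to $Y$ there. So $w\notin Z$, and $W$ also separates $Z$ from $w$. The augmented graph on $an(ZWw)$ is a subgraph, whence $Z\perp w\mid W$.

The residuals of $Z$ on $W$ are thus orthogonal to $W(A)$, that is, $H(Z,W)\subseteq H(A)$. By (2), $s(A)\ge s(Z,W)$, so $A$ is valid. Finally, $W\subseteq A$ gives $\sigma^2_{\tilde Y|A}\le\sigma^2_{\tilde Y|W}$. $\square$

### B.3 Proof of Lemma 2

**"if":** By (i) and (P1), $W(A)\subseteq W(B)$. So the residual variance of $B$ is no larger than that of $A$, and (ii) gives the claim.

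**"only if":** In any model on $\tilde{\mathcal G}$, set the parameters of all edges at $Y$ to zero. This preserves all strengths and makes all residual variances of $\tilde Y$ equal. Hence dominance implies (ii).

Suppose (i) fails. There is a path $Y=v_0\leftrightarrow\cdots\leftrightarrow v_k$ with $v_1,\dots,v_k\in D(A)$ and $v_k\notin B$. Start from a model with $s(A)>0$ and set the coefficients into $Y$ to zero. Make the errors of $D(A)Y$ uncorrelated with all others. Give them the covariance of Lemma B.2 on the path, and make the remaining ones uncorrelated with unit variance. The new $\Omega$ is block diagonal with positive definite blocks.

This leaves $s(A)$ unchanged. Indeed, put $C=A\setminus D(A)$. By (P4), $H(A)$ consists of those $h=\sum_{c\in C}b_c\varepsilon_c$ that are orthogonal to $W(A)$. The variance of such an $h$, and its covariances with $X$ and with covariates, depend only on $b$, the coefficients of edges not into $Y$, and the rows of $\Omega$ indexed by $C$. These rows already vanished in the columns $D(A)Y$, so they have not changed. Now apply (2).

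As $\delta\to0$, Lemma B.2 gives $\sigma^2_{\tilde Y|A}\to0$ and $\sigma^2_{\tilde Y|B}\ge1/k$, while $s(B)\le\mathrm{var}\,X$ stays bounded. Hence $J_A-J_B\to\infty$. $\square$

### B.4 Further lemmas

**Lemma B.3 (Seeds).**

*(a) If a seed $r$ lies in $Z(A)$, then the base $A$ is valid.*

*(b) If in addition a base $B$ has $s(B)\ge s(A)$ in every model, then $r\in Z(B)$.*

*(c) If there is no seed, then no base is valid.*

*Proof.* (a) Take the path of Definition 4 and write $u=c_k$. If $u\in A$, then $u\in D(A)$ by (P2). Then all $c_i$ lie in $D(A)$ and $r\in W(A)$, a contradiction. So $u\notin A$, and a directed path from $u$ to $X$, possibly of length zero, lies outside $A$. Appending it gives a path $\pi$ from $r$ to $X$ whose colliders lie in $W_0$ and whose non-colliders lie outside $A$. It is open given $W(A)$.

(b) By (M1), there is a model using only the edges of $\pi$ in which $s(A)>0$. Suppose $r\notin Z(B)$. If $u\notin B$, then $Z(B)$ contains no node of $\pi$. It consists of isolated nodes, so $s(B)=0$, a contradiction.

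If $u\in B$, then $u\in D(B)$ by (P2), so $s(B)\le\sigma^2_{X|u}$. Let the error variances of the nodes after $u$ on $\pi$ tend to zero. This does not affect $s(A)$, whereas $\sigma^2_{X|u}\to0$. This is again a contradiction.

(c) A directed path from a node of $U$ to $X$ stays in $U$ and ends in a bound node. If it started at a free node, its last free node would be a seed. So all of $U$ is bound. A free parent of $U$ would also be a seed, so the parents of $U$ in $A_0$ lie in $W_0$. Therefore $X\in\langle W_0\rangle+\langle\varepsilon_U\rangle$. To obtain $s(A)=0$ for a base $A$, it suffices to show $\Pi_A\varepsilon_u\in\langle W(A)\rangle$ for all $u\in U$.

For $u\in A$ this follows from (P2) and (P4). For $u\notin A$, the projection involves only errors of districts $C$ of $A$ that contain a spouse of $u$. If $C\subseteq D(A)$, use (P4). Otherwise $C$ is disjoint from $D(A)$, and by (P2) each of its nodes is free or lies in $W_0$. The first free node on a bidirected path from $u$ through $C$ would be a seed, so $C\subseteq W_0$. The parents of $C$ then lie in $A_0$, and a free one would be a seed. So they lie in $W_0$ too, and $\langle\varepsilon_C\rangle\subseteq\langle W_0\rangle$. $\square$

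For $v\in V\setminus A_0$, let $\xi_v$ be the residual of $\varepsilon_v$ on the errors of $A_v\setminus\{v\}$. It is orthogonal to $\langle A_0\rangle$. For a base $A$ put $F(A)=A\setminus(A_0\cup D(A))$. By (P2), all nodes of $F(A)$ are free.

**Lemma B.4 (Common coordinates for instruments).** *Let $A$ be a base. If $g\in\langle\varepsilon_{A\setminus D(A)}\rangle$, then $g-\Pi_{A_0}g\in\langle\xi_{F(A)}\rangle$. Moreover, $H(A)\subseteq H_0\oplus\langle\xi_{F(A)}\rangle$.*

*Proof.* Put $C=A\setminus D(A)$. For $v\in F(A)$ we have $A_v\subseteq A$, and $\varepsilon_C$ is orthogonal to $\varepsilon_{D(A)}$. So $\xi_v-\varepsilon_v$ is a combination of errors of $(C\cap A_v)\setminus\{v\}$. Induction along a topological order gives
$$\langle\varepsilon_C\rangle=\langle\varepsilon_{C\cap A_0}\rangle\oplus\langle\xi_{F(A)}\rangle ,$$
which proves the first claim. By (P4) it applies to every $h\in H(A)$. Such an $h$ is orthogonal to $W_0$, hence so is $\Pi_{A_0}h$. Thus $\Pi_{A_0}h\in H_0$. $\square$

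**Lemma B.5 (Consequence of Condition (II)).** *Let $O$ be a base satisfying (II), and put*
$$L=H_0\oplus\langle\xi_v:\ v\in O\setminus A_0\text{ free}\rangle .$$
*Then $s(O)=\|\Pi_LX\|^2$ in every model.*

*Proof.* The dimension of $L$ is at most the number of free nodes of $O$. By Lemma B.4, $L$ contains $H(A)$ for every base $A\subseteq O$.

For a free $w\in W(O)$ put $\eta_w=w-\Pi_{W(A_w)}w$. Then $\eta_w\in H(A_w)\subseteq L$. By (P1), also $\eta_w\in\langle W(O)\rangle$, so $\eta_w$ is orthogonal to $H(O)$. Order the covariates with $W_0$ first, then the rest of $A_0$, and then the others topologically. Each free $w$ comes after $W(A_w)$, so the $\eta_w$ are linearly independent.

The free nodes of $O$ are the nodes of $Z(O)$ and the free nodes of $W(O)$. Since $\dim H(O)=|Z(O)|$, counting dimensions gives
$$L=H(O)\oplus\langle\eta_w:\ w\in W(O)\text{ free}\rangle .$$
By (II) and (M1), $X$ is orthogonal to each $\eta_w$. Hence $\Pi_LX=\Pi_{H(O)}X$. $\square$

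### B.5 Proof of Theorem 1

Without a seed there is no valid pair, by Lemmas 1 and B.3(c). Let $r$ be a seed, and let $A$ be the final base of the loop in Definition 5. By construction and (P3), $r\in Z(A)\subseteq Z(O)$. So $O$ is valid by Lemma B.3(a).

Suppose a valid pair dominates $O$. Its base $B$ from Lemma 1 also dominates $O$. Lemmas 2 and B.3(b) give $D(A)=D(O)\subseteq D(B)$ and $r\in Z(B)$. Every node $n$ selected in the loop lies in $D(A)$. Hence $B$ contains $r$, these nodes, and their ancestors, so $A\subseteq B$.

If $D(B)\ne D(A)$, then $D(B)$ contains some $n\in N(A)$. Then $A\cup an(n)\subseteq B$, and (P1) gives $r\notin W(A\cup an(n))$. This contradicts the termination of the loop. Therefore, using (P3),
$$D(B)=D(O)\quad\text{and}\quad B\subseteq O,\tag{3}$$
and $O$ dominates $B$ and the given pair. So $O$ is admissible. In particular, it dominates any optimal pair. $\square$

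### B.6 Proof of Theorem 2

The last sentence of the theorem follows from the equivalence and Theorem 1.

**"if":** By Lemma 1 it suffices to show that $O$ dominates an arbitrary valid base $A$. Put
$$T=U\cap Z(O),\qquad A^+=A\cup an(T).$$
Then $A^+$ is a base with $A^+\setminus A\subseteq U\cap O$, and hence $A^+\setminus O=A\setminus O$.

*Step 1: $D(A^+)\subseteq O$.* Otherwise there is a bidirected path from $Y$ through $A^+$ whose last node is its first covariate outside $O$. This node lies in $A\setminus O$. The inner nodes lie in $D(O)$, so those outside $A$ lie in $U\setminus Z(O)$. The part of the path starting at its last node outside $A$, which may be $Y$, violates (I).

In particular, $D(A)\subseteq O$. By Lemma 2, it remains to prove $s(A)\le s(O)$.

*Step 2: $A^+$ is valid.* This is clear if $T\subseteq A$. Otherwise let $p$ be the last node of $T\setminus A$ in a topological order. No proper descendant of $p$ lies in $A$, since $p\notin A$. By the choice of $p$, none lies in $T$ either, and hence none lies in $A^+$. Step 1 and (P1) give $W(A^+)\subseteq W(O)$, so $p\in Z(A^+)$. A directed path from $p$ to $X$ is open given $W(A^+)$.

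*Step 3: an orthogonal splitting.* The set $B=A^+\cup K$ contains $A$ and $U$. Let $B_1$ be the union of the districts of $B$ that meet $K$, and let $B_2=B\setminus B_1$. The errors of $B_1$ and $B_2$ are orthogonal. A shortest bidirected path in $B$ from $K$ to a node of $B_1$ has all nodes after the first in $A^+$. Condition (I) for the valid base $A^+$ therefore gives the first of the inclusions
$$A\cap B_1\subseteq O,\qquad U\cap B_2\subseteq Z(O).\tag{4}$$
The second holds because $K\subseteq B_1$.

Since $an(X)\subseteq A_0\cup U$, there are numbers $t_u$ with
$$X=\Pi_{A_0}X+x_1+x_2,\qquad x_i=\sum_{u\in U\cap B_i}t_u\,(\varepsilon_u-\Pi_{A_0}\varepsilon_u).$$
Put $\Xi_i=\langle\xi_{F(A)\cap B_i}\rangle$. Regressing an error of $B_i$ on errors of a subset of $B$ involves only errors of $B_i$. So $x_i$ and $\Xi_i$ lie in $\langle\varepsilon_{B_i}\rangle$. They are also orthogonal to $\langle A_0\rangle$. Lemma B.4 now gives
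$$\begin{aligned}s(A)&\le\|\Pi_{H_0}X\|^2+\|\Pi_{\Xi_1}x_1\|^2+\|\Pi_{\Xi_2}x_2\|^2\\&\le\|\Pi_{H_0}X\|^2+\|\Pi_{\Xi_1}x_1\|^2+\|x_2\|^2=\|\Pi_{L'}X\|^2,\end{aligned}$$
where $L'=H_0\oplus\Xi_1\oplus\langle x_2\rangle$.

*Step 4: conclusion.* Let $L$ be as in Lemma B.5. By (4), $F(A)\cap B_1$ consists of free nodes of $O\setminus A_0$, so $\Xi_1\subseteq L$. Also by (4), $U\cap B_2\subseteq O\setminus D(O)$. Lemma B.4 applied to $O$ then gives $x_2\in L$. Thus $L'\subseteq L$, and $s(A)\le\|\Pi_LX\|^2=s(O)$.

**"only if":** Let $O$ be optimal. By Lemma 2 and (P1), every valid base $A$ satisfies
$$W(A)\subseteq W(O),\qquad s(A)\le s(O)\ \text{ in every model}.\tag{5}$$

*Condition (II).* Suppose a free $w\in W(O)$ has $w\not\perp X\mid S$, where $S=W(A_w)$. Then $A_w$ is valid, and $Sw\subseteq W(O)$ by (P1). If $\rho$ is the partial correlation of $w$ and $X$ given $S$, then
$$s(A_w)\ge\rho^2\sigma^2_{X|S},\qquad s(O)\le\sigma^2_{X|Sw}=(1-\rho^2)\,\sigma^2_{X|S}.\tag{6}$$
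Lemma B.1 gives a model with $\rho^2>1/2$, contradicting (5).

*Condition (I).* Suppose it fails for a valid base $A$, and take a shortest violating path. Its inner nodes lie in $O$. By (5), $v_k\notin D(A)$. Since $v_1,\dots,v_k\in A$, no node of the path lies in $D(A)Y$. In particular, $v_0\in U\setminus Z(O)$.

*Case 1: $v_0\notin O$.* Give coefficient one to the edges of a directed path from $v_0$ to $X$, and zero to all other directed edges. This path lies outside $O$. We have $X=\varepsilon_{v_0}+e$, where $e$ is the sum of the errors after $v_0$ on it.

If $k=0$, take $\Omega=I$. Then $X$ is uncorrelated with $O$ but correlated with $v_0\in A$.

If $k\ge1$, then $v_0\notin A$ by minimality, so the directed path also lies outside $A$. Use Lemma B.2 on the bidirected path, with uncorrelated unit errors elsewhere. Then
$$\sigma^2_{X|A}\le(k+1)\delta+\mathrm{var}\,e,\qquad\sigma^2_{X|O}\ge1/k+\mathrm{var}\,e .$$

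For either value of $k$ there is thus a model with $\sigma^2_{X|A}<\sigma^2_{X|O}$. Since $W(A)\subseteq W(O)$,
$$s(A)=\sigma^2_{X|W(A)}-\sigma^2_{X|A}>\sigma^2_{X|W(O)}-\sigma^2_{X|O}=s(O),$$
contradicting (5).

*Case 2: $v_0\in O$.* Then $v_0\in W(O)$ and $k\ge1$. A directed path from $v_0$ to $X$ meets $A_{v_0}$ only in $v_0$. If $v_0$ were free, this path would violate (II), which has already been proved. So $v_0$ is bound, and $v_0\in D(O)$ by (P2). Hence $v_0,\dots,v_{k-1}\in D(O)$, and no node of the path lies in $Z(O)$.

Let $r$ be the first of $v_1,\dots,v_k$ outside $W_0$. It exists because $v_k\notin O$. Since $r\in A\setminus D(A)$, it is free by (P2). The path from $r$ back to $v_0$ shows that it is a seed. Lemma B.3(a,b) applied to $A_r$, together with (5), gives $r\in Z(O)$, a contradiction. $\square$

### B.7 Proofs of Corollaries 1 and 2

For any base $A$, (M1) gives $\Pi_AX\in\langle Z_{\min}(A)W(A)\rangle$. In a faithful model each node of $Z_{\min}(A)$ has a nonzero coefficient in this projection. So $(Z_{\min}(A),W(A))$ has the same $J$ as $A$, and both are valid exactly if $Z_{\min}(A)\neq\emptyset$.

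*Proof of Corollary 1.* The base $V$ is valid. If a base $B$ dominates it, then $D(B)=D(V)$ by Lemma 2, so $V$ dominates $B$ by (P3). With Lemma 1, $V$ is admissible. Thus an optimal pair exists exactly if $V$ is optimal. For $O=V$, Condition (I) is vacuous, which gives the criterion.

Suppose it fails at $w$, and let $B$ be the base of a valid pair from Lemma 1. If $D(V)\not\subseteq B$, then $J_V-J_B$ is unbounded by Lemma 2. Otherwise $W(B)=W^o$, and (6) holds with $B$ in place of $O$. Let $\rho^2\to1$ and delete the edges at $Y$. Then $J_{A_w}-J_B\to\infty$. $\square$

*Proof of Corollary 2.* If $W(O)\subseteq W$ and $ZW\subseteq O$, then $Z\perp Y\mid W$ by (M2), the residual variance equals that of $O$, and
$$s(O)-s(Z,W)=\big(\sigma^2_{X|W(O)}-\sigma^2_{X|W}\big)+\big(\sigma^2_{X|ZW}-\sigma^2_{X|O}\big).$$
Both terms are nonnegative. By (M1), they vanish in all models exactly under the two stated separations.

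It remains to show that an optimal pair satisfies the two inclusions. Equation (3) gives $ZW\subseteq O$. Together with Lemma 1 it also gives $s(Z,W)\le s(O)$ and $\sigma^2_{\tilde Y|W}\ge\sigma^2_{\tilde Y|O}$. In a faithful model, optimality forces equality in both, so $\Pi_O\tilde Y\in\langle W\rangle$. By (M2) and faithfulness, each node of $W(O)$ has a nonzero coefficient in $\Pi_O\tilde Y$. Hence $W(O)\subseteq W$.

Finally, the last separation gives $\Pi_OX\in\langle ZW\rangle$, so $Z_{\min}(O)\subseteq ZW$. $\square$

### B.8 Proof of Theorem 3

*Upper bounds.* The seeds, the O-set and Condition (II) can be computed in polynomial time. A failure of (I) is certified by a valid base and a path. So the problem lies in coNP.

A violation of (I) for $A$ is also one for $\bar A$. By (P3), $\bar A$ is the saturation of $A_0\cup an(D(A))$. It thus suffices to test one base for each subset of $D(V)$. Each test needs one separation query and one graph search.

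*Hardness.* Take a 3-CNF formula with variables $a_1,\dots,a_p$ and clauses $1,\dots,m$. The covariates are $z,n,d$, one node for each literal $a_i,\bar a_i$, and one node $o_{j,\ell}$ for each literal $\ell$ of clause $j$. Besides $X\to Y$ and $X\leftrightarrow Y$, the edges are
$$X\leftarrow z\to n\to d,\qquad Y\leftrightarrow a_i\leftrightarrow\bar a_i\leftrightarrow n,\qquad \ell\to o_{j,\ell},$$
$$Y\leftrightarrow o_{1,\ell},\qquad o_{j,\ell}\leftrightarrow o_{j+1,\ell'},\qquad o_{m,\ell}\leftrightarrow d,$$
for all applicable indices.

Here $A_0=\emptyset$, and $\Pi_VX$ is a multiple of $z$. A base without $z$ is uncorrelated with $z$. So a base $A$ is valid exactly if $z\in Z(A)$, that is, if $z\in A$ and $n\notin D(A)$.

We claim that some valid base has $d\in D(A)$ if and only if the formula is satisfiable. Such a base contains the parent $n$ of $d$. Since $n\notin D(A)$, it contains no two complementary literals. A bidirected path from $Y$ to $d$ visits a node $o_{j,\ell}$ for every clause $j$, and the parents $\ell$ of these nodes lie in $A$. These literals extend to a satisfying assignment. Conversely, given a satisfying assignment, take $z,n,d$, the true literals, and their nodes $o_{j,\ell}$. This is a base with $d\in D(A)$ and $n\notin D(A)$.

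Now consider the valid base $B=V\setminus\{n,d\}$. It has $D(B)=W(B)=B\setminus\{z\}$. Since $z$ is uncorrelated with $W(B)$, we get $s(B)=\|\Pi_VX\|^2$, which bounds the strength of every pair.

If the formula is unsatisfiable, every valid base has $D(A)\subseteq B$. Then $B$ is optimal by Lemmas 1 and 2. If it is satisfiable, Lemma 2 forces an optimal base $A$ to contain both $D(B)$ and $d$. Then $A$ contains $n$ and all literals, so $n\in D(A)$, contradicting validity. Hence an optimal pair exists exactly if the formula is unsatisfiable. $\square$

## C Algorithms

**Algorithm C.1 (Construction of the O-set and test for optimality).**

1. Compute $A_0$, $W_0$, $U$ and the free nodes. If there is no seed, return "no valid pair".
2. Construct $O$ by Definition 5 and output the admissible pair $(Z_{\min}(O),W(O))$.
3. If Condition (II) fails, return "no optimal pair". Otherwise, if $O=V$, return "optimal".
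4. For each $D\subseteq D(V)$, let $A$ be the saturation of $A_0\cup an(D)$. If $A$ is valid and admits a path as in Condition (I), return "no optimal pair".
5. Return "optimal".

Steps 1–3 take polynomial time.

## References

C. Brito and J. Pearl (2002). Generalized instrumental variables. *Proceedings of UAI*.

L. Henckel, M. Buttenschoen and M. H. Maathuis (2024). Graphical tools for selecting conditional instrumental sets. *Biometrika* 111, 771–788. Theorem numbers refer to arXiv:2208.03697.

L. Henckel, E. Perković and M. H. Maathuis (2022). Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *Journal of the Royal Statistical Society B* 84, 579–599.

J. Kim, Y. D. Youn, S. Yoo, S. Cho and S. Lee (2026). Uniformly optimal nonparametric adjustment: A complete graphical characterization. arXiv:2612.33308.

J. T. A. Koster (1999). On the validity of the Markov interpretation of path diagrams of Gaussian structural equations systems with correlated errors. *Scandinavian Journal of Statistics* 26, 413–431.

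M. Kuroki and Z. Cai (2004). Selection of identifiability criteria for total effects by using path diagrams. *Proceedings of UAI*, 333–340.

T. Richardson (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30, 145–157.

J. Runge (2021). Necessary and sufficient graphical conditions for optimal adjustment sets in causal graphical models with hidden variables. *Advances in Neural Information Processing Systems* 34. arXiv:2102.10324.

P. Spirtes, T. Richardson, C. Meek, R. Scheines and C. Glymour (1998). Using path diagrams as a structural equation modeling tool. *Sociological Methods & Research* 27, 182–225.

B. van der Zander, J. Textor and M. Liśkiewicz (2015). Efficiently finding conditional instruments for causal inference. *Proceedings of IJCAI*.

S. Vansteelandt and V. Didelez (2018). Improving the robustness and efficiency of covariate-adjusted linear instrumental variable estimators. *Scandinavian Journal of Statistics* 45, 941–961.

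M. Wienöbst, S. Weichwald and L. Henckel (2025). Linear-time primitives for algorithm development in graphical causal inference. arXiv:2506.15758.
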